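# Capacity of Synaptic Molecular Communication With Re-uptake and Molecule Recycling

Claude

*Autonomous unpublished manuscript*

**Abstract**—A presynaptic neuron takes up its own neurotransmitters and releases them again. This mechanism has been proposed as a form of energy harvesting for diffusive molecular communication (DMC). We determine, to leading order, how much information it buys when molecules are scarce and when they are abundant. First, we consider any finite network of recycling cells with unlimited reservoirs in a leaky three-dimensional medium. The receptors bind reversibly and may saturate. If molecules are synthesized at total rate $\lambda\to0$, the multicast capacity is $(g+o(1))\lambda\ln(1/\lambda)$, where $g$ is a minimum cut computed from steady-state diffusion problems. For a single synapse, $g$ is at most one without re-uptake or with irreversible binding, but it can be arbitrarily large when re-uptake and reversible binding are combined. Second, we consider a cuboid cleft of width $a$ with diffusion coefficient $D$ and a homogeneous, non-saturating receiver. Its capacity is asymptotic to $D\ln^3N/(12\pi a^2)$, where $N\to\infty$ is either the synthesis rate in a cleft with degradation or the size of a closed, recycled pool. In the cleft with degradation, re-uptake therefore multiplies capacity by an explicit factor when molecules are scarce, and has no leading-order effect when they are abundant. All upper bounds hold for the exact particle dynamics, with continuous-time observation and feedback.

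## I. Introduction

A cell that communicates by releasing molecules must first produce them. For synthetic DMC systems, this cost is one of the main design constraints. Chemical synapses reduce it by re-uptake: transporters in the presynaptic membrane capture neurotransmitters from the cleft, and the neuron releases them again later.

Lotter, Ahmadzadeh, and Schober [1] derived the channel impulse response (CIR) of a cuboid cleft with re-uptake and reversible receptor binding, extending the irreversible model of Khan et al. [2]. Their aim was to make it possible to assess re-uptake as a means of energy harvesting and of reducing inter-symbol interference. They found that re-uptake shortens the CIR but also lowers its peak. Later models added spillover, receptor saturation, and signal statistics [3]–[5], and harvesting relays and transmitters were studied in [6]–[8]. These works do not determine how much more information a given supply of molecules can carry if it is recycled.

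Existing capacity results do not settle this question either. In molecular timing channels [9], [10] and Poisson models of diffusion [11], each molecule is used once. The law $\lambda\ln(1/\lambda)$ is known for the Poisson channel at low power [12]. Energy harvesting has been analyzed for external energy arrivals [13] and for energy units exchanged over a two-way binary channel [14]. A synapse differs from these models in three ways. The channel determines how many molecules the transmitter holds, and thereby provides feedback. A single release causes a random number of bindings. Finally, the molecules interact by competing for receptors.

To our knowledge, the capacity of a DMC system with re-uptake has not been determined in any regime. This paper contributes two results.

1. Theorem 1 gives the leading-order capacity of an arbitrary network of recycling cells as the synthesis rate tends to zero. It requires no uniform receptor distribution, no boundary homogenization, and no absence of saturation. The capacity is governed by a minimum cut, which has an interpretation in terms of electrical conductances.
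2. Theorem 2 gives the leading-order capacity of the homogenized, non-saturating cleft of [1] as the number of molecules tends to infinity, with recycling and feedback.

Together they show where the benefit of re-uptake comes from. In the cuboid with degradation, the mean received signal per synthesized molecule does not depend on re-uptake at all. Re-uptake instead lets the transmitter choose when a molecule returns to the receiver, so that rebinding, which would otherwise be interference, carries new information.

Our coding scheme combines saving before transmitting [13] with codes for erasure networks [15], [16]. The electrical interpretation follows the classical correspondence in [17]. The upper bound for abundant molecules adapts the covering method of [18] to a channel with feedback.

Section II states the model. Sections III and IV treat scarce and abundant molecules, and Section V evaluates the results for the cuboid. Section VI concludes, and the Appendix contains the proofs of both theorems.

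## II. System Model

### A. Geometry and Assumptions

The medium is a connected open set $\Omega\subset\mathbb R^3$ with compact Lipschitz boundary. It may be bounded or unbounded. Cells $1,\dots,m$ have pairwise disjoint compact membranes $\Gamma_i\subset\partial\Omega$. Solute molecules perform independent reflected Brownian motions with diffusion coefficient $D$. As in [1], surface reactions are described by radiating boundary conditions. All reaction coefficients are bounded and nonnegative.

We assume the following.

- **A1)** Transporters on the membranes capture molecules with coefficient $\kappa_r(x)$ and do not saturate. A molecule released by cell $i$ starts from a fixed distribution $\nu_i$ on $\Gamma_i$.
- **A2)** The receptors are finitely many disjoint patches on the membranes, with binding coefficient $\kappa_a(x)$. Each holds at most a prescribed number of molecules, which may be infinite. A full receptor does not bind. A bound molecule unbinds at rate $\kappa_d>0$, at the point where it bound.
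- **A3)** Solute molecules are lost by degradation at rate $\kappa_e\ge0$, by spillover through $\partial\Omega$ with coefficient $\kappa_s(x)$, or by escape to infinity. At least one of these mechanisms is present. Bound molecules are not degraded.

The homogenized cleft of [1] corresponds to a single receptor of unlimited capacity that covers the postsynaptic face. Theorem 2(ii) treats that cleft without any loss.

### B. Reservoirs and Codes

Each cell has an unlimited reservoir, which is initially empty. Cell $i$ synthesizes molecules at regular intervals at rate $\sigma_i\lambda$, where $\sigma_i\ge0$ and $\sum_i\sigma_i=1$. It also stores every molecule that it captures.

A cell observes the exact times of its captures and of the bindings and unbindings at each of its receptors. It may release stored molecules at any time, as a causal function of its observations and of private randomness.

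Cell 1 is the source and also knows a uniformly distributed message $\mathsf W$. Every cell in a nonempty set $\mathcal D\not\ni1$ must decode $\mathsf W$ at time $T$. The capacity $C(\lambda)$ is the supremum of the rates, in nats per unit time, for which the error probability can be made to vanish as $T\to\infty$.

The unit of time is fixed. We write $K$ for constants that depend on the physical model but not on $\lambda$, $N$, $T$, or the code.

### C. Routes

We give each release its own *route*. This is a reflected Brownian path with Poisson clocks for capture, receptor contact, and loss, together with an exponential holding time for each contact. A contact with a full receptor is skipped. Any other contact pauses the molecule for the holding time.

By A2 and A3, pauses change only the timing of a route. Hence the routes are independent and have fixed laws, although the molecules interact. Captures and receptor contacts are called *encounters*. Each release and each contact starts a *leg*, which lasts until the next encounter, if there is one.

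Let $P_{ij}$ be the probability that a route from cell $i$ ends in capture by cell $j$. For a set $B$ of cells, let $\beta_i(B)$ be the probability that it has an encounter with $\Gamma_B=\bigcup_{j\in B}\Gamma_j$. Both quantities are averages over $\nu_i$ of the solution of

$$
D\nabla^2u=\kappa_eu\ \text{ in }\Omega,\qquad D\partial_nu+(\kappa_s+\kappa_r+k)u=s\ \text{ on }\partial\Omega, \tag{1}
$$

where $n$ is the outward normal and $u$ vanishes at infinity. For $P_{ij}$, take $k=0$ and $s=\kappa_r\mathbf 1_{\Gamma_j}$. For $\beta_i(B)$, take $k=\kappa_a\mathbf 1_{\Gamma_B}$ and $s=(\kappa_r+\kappa_a)\mathbf 1_{\Gamma_B}$.

The heat kernel of the reflected motion, killed only by losses, satisfies

$$
p_t(x,y)\le Kt^{-3/2}e^{-|x-y|^2/(Kt)},\qquad t>0. \tag{2}
$$

For unbounded $\Omega$, this is the Gaussian bound for the Neumann kernel [19]. For bounded $\Omega$, it follows from the short-time Gaussian bound [20] and the exponential decay caused by A3.

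Let $A$ be the integrated encounter rate along a path up to its loss. Integrating (2) over time and $\partial\Omega$ gives $\mathbb E_xA\le K$. The probability of having no encounter is therefore

$$
\mathbb E_xe^{-A}\ge p_0:=e^{-K}>0 \tag{3}
$$

for every starting point. In particular, the number of encounters of a route has a geometric tail, and the row sums of $P$ are at most $1-p_0$.

## III. Capacity With Scarce Molecules

### A. Networks

If every molecule is reused until it is lost, cell $i$ releases at rate $\lambda r_i$, where the row vector $r$ solves

$$
r=\sigma+rP. \tag{4}
$$

A *cut* is a set $S\ni1$ of cells whose complement $\bar S$ contains a destination. Define

$$
g=\min_{\text{cuts }S}\ \sum_{i\in S}r_i\,\beta_i(\bar S). \tag{5}
$$

**Theorem 1.** *Under A1–A3,*

$$
\lim_{\lambda\to0}\frac{C(\lambda)}{\lambda\ln(1/\lambda)}=g.
$$

*Moreover, $C(\lambda)\le g\lambda\ln(1/\lambda)+K\lambda$ for $\lambda\le1/2$. Both statements remain true if the source causally observes all captures, bindings, and unbindings in the network.*

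*Proof:* See Appendices A and B. ∎

Thus $g$ is the number of independently timed pulses that the network delivers per synthesized molecule. It depends neither on the dissociation rate nor on how many molecules a receptor can hold. Cells that synthesize nothing can still contribute as relays.

The proof also covers irreversible receptors of unlimited capacity. A route then ends at its first contact with such a receptor and counts as lost, and $P$ and $\beta$ are computed accordingly.

### B. Conductances

Suppose that every cell has transporters, that no cell has receptors, and that each $\nu_i$ has density $\kappa_r/k_i$, where $k_i=\int_{\Gamma_i}\kappa_r$. Green's identity applied to (1) shows that $G_{ij}=k_iP_{ij}$ is symmetric. Put $G_{i0}=k_i(1-\sum_jP_{ij})$ and $v_i=r_i/k_i$. Then (4) and (5) become

$$
G_{i0}v_i+\sum_jG_{ij}(v_i-v_j)=\sigma_i,\qquad g=\min_S\sum_{i\in S,\ j\notin S}v_iG_{ij}. \tag{6}
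$$

The first equation is Kirchhoff's law, with synthesis as the injected current and loss as the ground. The net flow of molecules on a link is $G_{ij}(v_i-v_j)$. Information, however, can use the full one-way flow $G_{ij}v_i$, which may be much larger.

### C. A Single Synapse

Let cell 1 have all the transporters and all the supply, and let cell 2 have only receptors. Let $\beta$ be the probability that a release contacts a receptor, and let $\eta$ be the probability that it is lost. Then $r_1=1/\eta$, so

$$
g=\beta/\eta. \tag{7}
$$

If the release density is proportional to $\kappa_r$, this is a ratio of two diffusive conductances. The numerator is measured from the transporters to absorbing receptors. The denominator is measured from the transporters to the losses, with the receptors reflecting.

Without re-uptake, $\eta=1$. With irreversible binding, $\eta\ge\beta$. In either case $g\le1$. Hence a synapse can deliver more than one pulse per molecule only if it has both re-uptake and reversible binding.

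## IV. Capacity With Abundant Molecules

We now take the cuboid of [1], with reflecting sides and constant coefficients. Molecules are released and captured at $x=0$. The face $x=a$ is one non-saturating receptor with $\kappa_a,\kappa_d>0$. The receiver observes the number of bound molecules in continuous time.

**Theorem 2.** *Consider this cleft in either of the following settings.*

- *(i) $\kappa_e>0$, $\kappa_r\ge0$, and the transmitter synthesizes $N$ molecules per unit time.*
- *(ii) $\kappa_e=0$, $\kappa_r>0$, and the transmitter starts with $N$ molecules and synthesizes none.*

*As $N\to\infty$ with the other parameters fixed, the capacity is*

$$
(1+o(1))\,\frac{D\ln^3N}{12\pi a^2}. \tag{8}
$$

*This remains true if the transmitter causally observes the received signal.*

*Proof:* See Appendices C and D. ∎

Expression (8) is what water-filling predicts for a Gaussian channel with the same frequency response and a signal-to-noise ratio of order $N$. The theorem shows that this prediction is exact to leading order for the particle channel. The transmitter cannot improve on it by controlling molecule numbers exactly, by exploiting the signal dependence of the noise, or by reacting to re-uptake events.

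## V. Results for the Cuboid Synapse

Consider the cleft of Section IV with $\kappa_e>0$, and let $\gamma=\sqrt{\kappa_e/D}$. Solve $Dc''=\kappa_ec$ on $(0,a)$. The steady flux into the cleft per unit concentration at $x=0$ is

$$
Y_0=D\gamma\tanh\gamma a\qquad\text{or}\qquad Y_1=D\gamma\,\frac{\kappa_a+D\gamma\tanh\gamma a}{D\gamma+\kappa_a\tanh\gamma a}>Y_0,
$$

according to whether the postsynaptic face reflects or absorbs with coefficient $\kappa_a$. In the second case, the fraction of this flux that the face absorbs is

$$
g_0=\frac{\kappa_a}{D\gamma\sinh\gamma a+\kappa_a\cosh\gamma a}.
$$

The re-uptake flux per unit concentration is $\kappa_r$. Hence $\eta=Y_0/(\kappa_r+Y_0)$ and $\beta=g_0Y_1/(\kappa_r+Y_1)$. Theorems 1 and 2 now give the following.

**Corollary 1.** *Let $C_{\kappa_r}(\lambda)$ be the capacity of this cleft with re-uptake coefficient $\kappa_r$. Then*

$$
\lim_{\lambda\to0}\frac{C_{\kappa_r}(\lambda)}{C_0(\lambda)}=\frac{1+\kappa_r/Y_0}{1+\kappa_r/Y_1},\qquad
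\lim_{\lambda\to\infty}\frac{C_{\kappa_r}(\lambda)}{C_0(\lambda)}=1. \tag{9}
$$

The first limit increases strictly with $\kappa_r$, even though the peak of the CIR falls. For the default values in [1, Table I] and the degradation rate $\kappa_e=10^{-3}\,\mu\mathrm s^{-1}$ used in [5], it is about 115. For weak degradation,

$$
g\sim\frac1{\kappa_ea}\left(\frac1{\kappa_r}+\frac aD+\frac1{\kappa_a}\right)^{-1},\qquad\kappa_e\to0,\quad\kappa_r>0,
$$

so re-uptake, diffusion, and binding act as three resistances in series.

Two simpler analyses miss this gain. With irreversible binding, $\eta=Y_1/(\kappa_r+Y_1)$, and so $g=g_0$ for every $\kappa_r$. With reversible binding, (13) below shows that the area under the CIR per lost molecule is $\kappa_a/(\kappa_dD\gamma\sinh\gamma a)$, which is also independent of $\kappa_r$.

Finally, suppose that $\kappa_e=0$ and that molecules are lost only through the sides $|y|=w$ and $|z|=w$. Let $\kappa_r>0$, and let $\alpha\in(0,\pi/(2a))$ solve $D\alpha\tan\alpha a=\kappa_r$. The function

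$$
\frac{\cos\alpha(a-x)}{\cos\alpha a}\cdot\frac{\cosh\alpha y+\cosh\alpha z}{\cosh\alpha w}
$$

is harmonic. It satisfies the re-uptake condition at $x=0$ and the reflecting condition at $x=a$. On the sides it is at least one and has a nonnegative outward derivative. By the maximum principle, it bounds the loss probability. For release at the center of the presynaptic face, this gives

$$
g\ge\tfrac12\,\beta\cosh\alpha w.
$$

One fixed receptor keeps $\beta$ bounded below as $w$ grows. The number of pulses per molecule therefore grows at least exponentially with the lateral size of the synapse.

## VI. Conclusions

We have determined the leading-order capacity of molecule recycling in two regimes. When molecules are scarce, it is given by a minimum cut for any network satisfying A1–A3, and the gain from recycling can be arbitrarily large. When molecules are abundant, the leading-order capacity of the non-saturating cuboid depends only on the number of molecules and on the diffusion time $a^2/D$.

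Both results are asymptotic. We have not determined the capacity at intermediate supply rates. Finite reservoirs and saturable transporters also remain open, as does the extension of Theorem 2 to saturable receptors.

## Appendix

### A. Upper Bound in Theorem 1

Fix a code, an integer duration $T$, and a cut $S$.

**Number of releases.** Let $R_i$ be the expected number of releases by cell $i$ up to time $T$. Whether a release takes place is independent of its own route, so Wald's identity applies. At most $\lambda T$ routes can end in loss, and (3) gives $p_0\sum_iR_i\le\lambda T$.

A cell releases no more than it synthesizes and captures. Thus $R\le\lambda T\sigma+RP$, and iteration gives

$$
R\le\lambda Tr. \tag{10}
$$

By (3), the expected number of legs is at most $K\lambda T$.

**Reduction to crossings.** For a route released in $S$, call its first encounter with $\bar S$ a *crossing*, whether or not the receptor involved is full. Let $Y=((t_k,y_k))_k$ list the times and positions of the crossings up to time $T$. By (10), their expected number satisfies

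$$
U\le\lambda T\sum_{i\in S}r_i\beta_i(\bar S). \tag{11}
$$

Let $\Xi$ consist of the private randomness of all cells, the routes assigned to successive releases in $\bar S$, and a sequence of independent seeds. By the strong Markov property, we may generate the part of a route after the $k$th crossing from $y_k$ and the $k$th seed. The variable $\Xi$ is independent of $\mathsf W$.

Call a molecule *visible* if it was released in $\bar S$ or has crossed since its latest release. For each receptor contact of a visible molecule, record whether it was skipped. Let $Z$ be the resulting binary string, in chronological order. Assigning probability $2^{-2n-1}$ to each string of length $n$ shows that $H(Z)\le K(\lambda T+1)$.

From $(\Xi,Y,Z)$ one can reconstruct, in chronological order, all events involving visible molecules. These include every observation in $\bar S$, and they determine every release in $\bar S$. Hence

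$$
I(\mathsf W;\text{observations in }\bar S)\le I(\mathsf W;Y\mid\Xi)+K(\lambda T+1).
$$

**A likelihood bound.** Suppose that $Y$ has intensity $\Lambda(t,y)$ in a filtration that contains $(\mathsf W,\Xi)$ at time zero. Positions are measured by normalized area on $\Gamma_{\bar S}$. For any probability density $\mathsf q$ on ordered point configurations,

$$
I(\mathsf W;Y\mid\Xi)\le\mathbb E\Big[\sum_k\ln\Lambda(t_k,y_k)-\iint\Lambda-\ln\mathsf q(Y)\Big]. \tag{12}
$$

Indeed, mutual information is at most the mean divergence from any fixed output law. The conditional log-density of $Y$ is $\sum_k\ln\hat\Lambda(t_k,y_k)-\iint\hat\Lambda$, where $\hat\Lambda$ is the conditional expectation of $\Lambda$ given $(\mathsf W,\Xi)$ and the past of $Y$ [21]. Its mean is $\mathbb E\iint(\hat\Lambda\ln\hat\Lambda-\hat\Lambda)$. Jensen's inequality allows us to replace $\hat\Lambda$ by $\Lambda$.

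**Information in the crossings.** Use the filtration generated by $(\mathsf W,\Xi)$ and by the times, positions, and molecule labels of all releases, encounters, and unbindings. It does not reveal losses or the paths between encounters. All release decisions are adapted to it, even if the source has full feedback.

A leg that can end in a crossing starts on $\Gamma_S$, at positive distance from $\Gamma_{\bar S}$. By (2), its density of crossing at age $u$ is at most $K(1+u)^{-3/2}$. By (3), the probability that it has had no encounter by that age is at least $p_0$. Writing $s_e$ for the starting times of the legs, we obtain

$$
\Lambda(t,y)\le K\sum_{s_e<t}(1+t-s_e)^{-3/2}.
$$

Let $W_i$ be the supremum of the right side over $t\in[i,i+1)$. Each leg contributes at most $K$ to $\sum_iW_i$, so $\mathbb E\sum_iW_i\le K\lambda T$.

Let $n_i$ be the number of crossings in $[i,i+1)$. Choose the reference law under which the $n_i$ are independent and geometric and, given the counts, the points are independent and uniform:

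$$
\mathsf q(Y)=\prod_{i=0}^{T-1}(1-\lambda)\lambda^{n_i}\,n_i!\,.
$$

Since $W_i^{n_i}/n_i!\le e^{W_i}$, inequality (12) gives

$$
I(\mathsf W;Y\mid\Xi)\le U\ln\frac1\lambda+T\ln\frac1{1-\lambda}+\mathbb E\sum_iW_i\le U\ln\frac1\lambda+K\lambda T.
$$

Combining this with (11) and Fano's inequality, and minimizing over $S$, proves the upper bound. ∎

### B. Lower Bound in Theorem 1

Assume $g>0$ and fix a small $\epsilon>0$. We use two standard coding results.

The first concerns lossy packet networks [16]. Suppose that nodes broadcast packets in rounds, with transmissions and receptions independent and identically distributed over the rounds. Let $z_i(B)$ be the probability per round that node $i$ sends a packet that reaches some node in $B$. Fix $\mathsf r<\min_S\sum_{i\in S}z_i(\bar S)$. For a suitable finite field and large $n$, random linear coding delivers $\lfloor\mathsf rn\rfloor$ source packets to all destinations in $n$ rounds with probability at least $1-\epsilon$. Each packet carries its coefficient vector as a header. Success depends only on these vectors and on the receptions.

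The second is the Gilbert–Varshamov bound. Over an alphabet of size $J$, there are codes of every length that correct any fraction $\epsilon$ of wrong symbols and carry at least $(1-2\epsilon)\ln J-\ln2$ nats per symbol.

**The packet network.** Put $\rho=\max_ir_i$. In each round, cell $i$ sends a packet with probability $r_i/\rho$. Give each packet a route, and regard it as received by the cells that the route encounters. Then $z_i(B)=r_i\beta_i(B)/\rho$.

Fix a field and a number $n$ such that a *block* of $n$ rounds delivers at least $(1-\epsilon)ng/\rho$ source packets with probability at least $1-\epsilon$. These choices, and hence the header size, do not depend on $\lambda$.

**Modulation.** Let a round last $1/(\rho\lambda)$. Divide it into one subframe per cell, and divide each subframe into $Q=\lfloor1/(m\rho\lambda\tau)\rfloor$ slots of length $\tau$. A cell sends a packet by releasing one molecule at the start of the slot indexed by that packet. The other cells read the slot of their first binding or capture in the subframe. For fixed $\tau$, a packet carries $\ln(1/\lambda)-O(1)$ nats in addition to its header.

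For a route, let $\Theta$ be its solute time up to its last encounter plus all its holding times. Call the route *late* if $\Theta\ge\tau$. A molecule that is not late completes all its encounters and bound periods within its own slot.

A late molecule can disturb its own block and the blocks in which it has an encounter or is bound. Once blocks last at least unit time, there are at most

$$
M=1+\sum_{\text{encounters}}(2+\text{holding time})
$$

such blocks. Here a capture has holding time zero. We have $\Theta<\infty$ almost surely and $\mathbb EM<\infty$. We can therefore fix $\tau$, independently of $\lambda$, such that $mn\,\mathbb E[M\mathbf 1_{\{\Theta\ge\tau\}}]\le\epsilon$.

In an undisturbed block, no contact is skipped and the physical system reproduces the packet network exactly. By the law of large numbers, disturbances and coding failures together affect a fraction at most $2\epsilon+o(1)$ of the blocks, with probability tending to one as $T\to\infty$. This bound involves only the routes and the coding randomness, so it holds for every message.

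**Reservoirs.** Fix $\lambda$ and reserve an initial period of length $\delta T$. During it, each synthesizing cell releases every second molecule that it makes. A cell $j$ with $r_j>0$ and $\sigma_j=0$ has transporters, so connectedness of $\Omega$ gives $P_{ij}>0$ for every $i$. Hence, with probability tending to one, every cell with $r_j>0$ ends this period with a stock proportional to $T$. The molecules released in this period disturb at most $O(\delta T)$ blocks.

Afterwards, cell $j$ releases at mean rate $\lambda r_j$. Until the first shortage, it gains molecules at mean rate $\lambda(\sigma+rP)_j=\lambda r_j$. Capture delays are bounded by the almost surely finite variables $\Theta$. The uniform law of large numbers thus shows that each stock changes by only $o(T)$ throughout the transmission. No shortage occurs, with probability tending to one.

Choose $\delta$ small and apply an outer code that corrects a fraction $3\epsilon$ of the blocks. The resulting rate is

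$$
(1-O(\epsilon))\,g\lambda\big(\ln(1/\lambda)-O(1)\big).
$$

Letting $\lambda\to0$ and then $\epsilon\to0$ completes the proof. ∎

### C. Upper Bound in Theorem 2

Put $b=a/\sqrt{2D}$ and $L=\frac12\ln N$, and define

$$
\Phi(s)=\frac1\pi\int_0^\infty(s-b\sqrt\omega)_+\,d\omega=\frac{s^3}{3\pi b^2}.
$$

The expression in (8) is $(1+o(1))\Phi(L)$.

**Single-molecule estimates.** Let $f$ be the defective density of the first binding time of a release, and let $h$ be the CIR. With $\zeta=\sqrt{(p+\kappa_e)/D}$ and $u(x)=\cosh\zeta x+\frac{\kappa_r}{D\zeta}\sinh\zeta x$, the Laplace-domain boundary conditions of [1] give

$$
\bar f(p)=\frac{\kappa_a}{Du'(a)+\kappa_au(a)},\qquad
\bar h(p)=\frac{\kappa_a}{(p+\kappa_d)Du'(a)+\kappa_apu(a)}. \tag{13}
$$

Let $G(t)$ be the probability that a release has not been bound, captured, or degraded by time $t$. Let $\mu>0$ be the principal eigenvalue of the corresponding Robin problem. Its eigenfunction is strictly positive, and $f$ is continuous, positive for $t>0$, and zero at $t=0$. The eigenfunction expansion therefore gives

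$$
f(t)\le Ke^{-\mu t},\qquad G(t)\ge e^{-\mu t}/K,\qquad f(t)\ge e^{-\mu t}/K\ \text{ for }t\ge1. \tag{14}
$$

Set $\mu'=3\mu/4$, and let $\mathrm j$ be the imaginary unit. Expanding (13) for large $|\omega|$, and using (14) for bounded $\omega$, yields

$$
|\bar f(\mathrm j\omega-\mu')|\le Ke^{-b\sqrt{|\omega|}},\qquad
|\bar h(\mathrm j\omega)|^{-1}\le K(1+|\omega|)^{3/2}e^{b\sqrt{|\omega|}}. \tag{15}
$$

**Lemma 1.** *For every $\epsilon>0$ there is a constant $K_\epsilon$ with the following property. For every $s\ge0$, the positive measures on $[0,1]$ of mass at most one can be divided into at most $\exp((1+2\epsilon)\Phi(s)+K_\epsilon)$ classes such that any two measures $\xi,\xi'$ in one class satisfy*

$$
|f*(\xi-\xi')(t)|\le K_\epsilon e^{-s-\mu't},\qquad t\ge0.
$$

*Proof:* Choose a cutoff $\chi$ that equals one on $[0,1]$, is supported in an interval of length $1+\epsilon$, and satisfies $|\hat\chi(\omega)|\le K_\epsilon e^{-|\omega|^{2/3}}$. Such Gevrey cutoffs exist by [22, Sec. 1.3].

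Put $\omega_k=2\pi k/(1+\epsilon)$ and $\psi=e^{\mu't}(\xi-\xi')$. The measure $\psi$ equals $\chi$ times its periodization, so

$$
\hat\psi(\omega)=\frac1{1+\epsilon}\sum_{k\in\mathbb Z}\hat\psi(\omega_k)\hat\chi(\omega-\omega_k).
$$

Fourier inversion, (15), and subadditivity of the square root give

$$
\sup_te^{\mu't}|f*(\xi-\xi')(t)|\le K_\epsilon\sum_{k\ge0}e^{-b\sqrt{\omega_k}}|\hat\psi(\omega_k)|.
$$

For each $k\ge0$, quantize the real and imaginary parts of the transform of $e^{\mu't}\xi$ at $\omega_k$ with step $e^{-s+b\sqrt{\omega_k}}/(1+k)^2$. Measures with the same quantized values satisfy the required bound. Each coordinate needs at most $\lceil2e^{\mu'}(1+k)^2e^{s-b\sqrt{\omega_k}}\rceil$ levels. The logarithms of these numbers sum to at most $(1+\epsilon)\Phi(s)+O((1+s)^2\ln(2+s))$. ∎

**The crossing intensity.** Fix a code, and let $x$ be the random counting measure of its release times $s_l$. In both settings,

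$$
\mathbb E\,x([0,T])\le KNT. \tag{16}
$$

In setting (i), this is (10). In setting (ii), each release stays in the cleft for at least unit time with a fixed positive probability. At most $N(T+1)$ releases can do so, and Wald's identity gives (16).

No contact is skipped, and positions are irrelevant. The reduction in Appendix A therefore leaves only the process $Y$ of first binding times, to which (12) applies. We now include losses in the filtration. Then

$$
\Lambda(t)=\sum_{s_l<t}\frac{f(t-s_l)}{G(t-s_l)}\,\mathbf 1\{\text{release }l\text{ has not been bound, captured, or degraded before }t\}.
$$

Define

$$
V=f*x,\qquad q=\lceil1+V\rceil,\qquad\varphi(u,v)=u\ln(u/v)-u+v.
$$

The process $q$ is predictable.

**Step 1: The intensity is close to $q$.** By (14), each summand of $\Lambda(t)$ lies in an interval $[0,K_0]$. Its conditional mean at the release time is $f(t-s_l)$. Consequently, for every real $\theta$,

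$$
\mathbb E\exp\big([\theta\Lambda(t)-(e^\theta-1)V(t)]/K_0\big)\le1. \tag{17}
$$

To see this for adaptive releases, write the exponential as a product over $l$. By convexity, each factor has conditional mean at most one at its release time. Divide the factor by that mean and take its conditional expectations at later times. This gives a nonnegative martingale of finite variation, which we set to one before the release. Distinct martingales have no common jumps. Their product is therefore a nonnegative local martingale, which proves (17).

Average (17) over $\theta=\ln(i/k)$, where $i,k$ are positive integers, with weights proportional to $(ik)^{-2}$. Retain only the term with $i=\lfloor\Lambda\rfloor+1$ and $k=q$. For this term,

$$
\varphi(\Lambda,q)\le\theta\Lambda-(e^\theta-1)V+3.
$$

Jensen's inequality and $\mathbb E\Lambda=\mathbb EV$ give $\mathbb E\varphi(\Lambda(t),q(t))\le K\ln(2+\mathbb EV(t))$. By (16) and concavity,

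$$
\mathbb E\int_0^T\varphi(\Lambda,q)\,dt\le KTL. \tag{18}
$$

**Step 2: A short description of $q$.** Let $n_i=x([i,i+1))$ and

$$
M_i=\max(1,n_i,e^{-\mu}M_{i-1}),\qquad y_i=\ln M_i,\qquad a_i=(y_i-y_{i-2}/2)_+,
$$

with $M_i=1$ for $i<0$. By (14), $q\ge M_{i-2}/K$ on $[i,i+1)$.

Give $x$ a label $\ell$ with two parts. The first lists all counts $n_i$. The second lists, for each $i$, the class from Lemma 1, with $s=a_i$, of the restriction of $x/M_i$ to $[i,i+1)$. Choose one input for each label, and denote its function $q$ by $q_\ell$.

For $t\in[i,i+1)$, Lemma 1 and the bound $M_{k-2}\le e^{\mu(i-k)}M_{i-2}$ give

$$
|q-q_\ell|\le1+K_\epsilon\sum_{k\le i}e^{-\mu'(i-k)}\sqrt{M_{k-2}}\le K_\epsilon\sqrt{M_{i-2}},
$$

because $\mu'>\mu/2$. Both $q$ and $q_\ell$ are at least $M_{i-2}/K$. Hence

$$
|\ln(q/q_\ell)|\le K_\epsilon/\sqrt q,\qquad\varphi(q,q_\ell)\le K_\epsilon. \tag{19}
$$

Define a probability distribution $w$ on labels. Each count $n_i$ receives weight proportional to $(1+n_i)^{-2}$, and the classes are uniform given the counts.

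We next bound the mean of $\ln(1/w(\ell))$. If $y,y'\ge0$ and $y'\le y+2\mu$, then

$$
(2y-y')_+^3\le y^3+7(y^3-y'^3)+K(1+y)^2.
$$

For $y'\le y$, this follows by factoring the difference of cubes. For $y'>y$, the last term absorbs the negative middle term.

Apply this inequality with $y=y_i$ and $y'=y_{i-2}$, and sum over $i$. The middle terms telescope. By (16), $\mathbb E\sum_iM_i\le KNT$, and the function $M\mapsto\ln^3(e^2+M)$ is concave. We obtain

$$
\mathbb E\ln\frac1{w(\ell)}\le T\big[(1+2\epsilon)\Phi(L)+K_\epsilon L^2\big]+K_\epsilon\ln^3(NT). \tag{20}
$$

**Step 3: The information bound.** In (12), let $\mathsf q$ be the mixture of Poisson laws with intensities $q_\ell$ and weights $w(\ell)$. Retain the term belonging to the actual label, and put $\phi=\ln(q/q_\ell)$. This gives

$$
I(\mathsf W;Y\mid\Xi)\le\mathbb E\ln\frac1{w(\ell)}+\mathbb E\int\varphi(\Lambda,q)\,dt+\mathbb E\Big[\int\phi\,dY-\int(q-q_\ell)\,dt\Big]. \tag{21}
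$$

The label depends on the future, so $\phi$ need not be predictable. For each fixed label $\ell'$, however, let $\phi_{\ell'}$ be $\ln(q/q_{\ell'})$ clipped to $[-K_\epsilon/\sqrt q,K_\epsilon/\sqrt q]$. This process is predictable. By (19), it equals $\phi$ when $\ell'=\ell$.

For fixed $\theta>0$, each of the variables

$$
\exp\Big(\theta\int\phi_{\ell'}\,dY-\int(e^{\theta\phi_{\ell'}}-1)\Lambda\,dt\Big)
$$

has mean at most one. Average them with weights $w(\ell')$, retain the actual label, and apply Jensen's inequality. Then

$$
\mathbb E\int\phi\,dY\le\frac1\theta\,\mathbb E\ln\frac1{w(\ell)}+\mathbb E\int\Big(\phi+\frac{K_{\epsilon,\theta}}q\Big)\Lambda\,dt.
$$

Moreover,

$$
\phi\Lambda-(q-q_\ell)=\phi(\Lambda-q)+\varphi(q,q_\ell).
$$

Since $q\ge1$ and $\varphi(\Lambda,q)\ge(\sqrt\Lambda-\sqrt q)^2$, both $|\Lambda-q|/\sqrt q$ and $\Lambda/q$ are at most $K(1+\varphi(\Lambda,q))$. Substituting these estimates into (21), and using (18) and (19), gives

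$$
I(\mathsf W;Y\mid\Xi)\le\Big(1+\frac1\theta\Big)\mathbb E\ln\frac1{w(\ell)}+K_{\epsilon,\theta}TL.
$$

Insert (20) and apply Fano's inequality. Letting $T\to\infty$, then $N\to\infty$, and finally $\theta\to\infty$ and $\epsilon\to0$ proves the upper bound. ∎

### D. Lower Bound in Theorem 2

Fix $\epsilon\in(0,1/6)$. A frame consists of $n=\lceil L^5\rceil$ slots of length $\Delta=\pi b^2/L^2$, followed by a guard interval of length $L^2$. Put

$$
A=\lceil e^{(5/3+\epsilon)L}\rceil,\qquad J=\lfloor e^{(1/3-2\epsilon)L}\rfloor.
$$

At the start of slot $k$, the transmitter releases $Ad_k$ molecules, where $d_k\in\{0,\dots,J-1\}$. For large $N$, a frame uses at most $nAJ\le N$ molecules.

**Distance between frames.** The mean signals of two different frames differ by $y(t)=A\sum_ke_kh(t-k\Delta)$, where the $e_k$ are integers, not all zero. Let $E(\omega)=\sum_ke_ke^{-\mathrm j\omega k\Delta}$. Its first nonzero coefficient has modulus at least one, and $A|\bar h(\mathrm j\omega)E(\omega)|\le\|y\|_1$. Jensen's formula and (15) give

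$$
0\le\frac\Delta{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\ln|E(\omega)|\,d\omega\le\ln\frac{\|y\|_1}A+\frac23L+O(\ln L).
$$

Hence $\|y\|_1\ge e^{(1+\epsilon)L-o(L)}$.

From any state, a molecule is captured or degraded within unit time with probability bounded below. Its lifetime in the cleft therefore has an exponential tail, and so does $h$. The part of $\|y\|_1$ beyond the end of the frame is $o(1)$.

**Decoding.** The number of bound molecules from one frame is a sum of independent indicators, so its variance is at most its mean. By the Cauchy–Schwarz inequality, the expected $L^1$ norm of its fluctuation over the frame is at most $e^{L+o(L)}$. If no earlier molecule is present, minimum-distance decoding in $L^1$ thus fails with probability $o(1)$, uniformly in the data.

Sample the trajectories of all planned releases in advance. For frame $i$, let $Z_i$ be the indicator of this decoding failure plus the number of later frames that begin while one of its molecules is still in the cleft. Given the data, the $Z_i$ are independent. The exponential lifetime tail and the guard interval give $\mathbb EZ_i^2=o(1)$ uniformly.

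In setting (i), synthesis alone supplies every frame after the first, which we leave empty. In setting (ii), the reservoir is full whenever no earlier molecule remains in the cleft. If the reservoir is insufficient, the transmitter skips the frame, which has then already been counted by some $Z_i$.

For large $N$, Chebyshev's inequality shows that at most a fraction $\epsilon$ of the frames is wrong, with probability tending to one as $T\to\infty$. The outer code of Appendix B corrects these errors. The rate achieved is

$$
(1-2\epsilon-o(1))\,\frac{n\ln J}{n\Delta+L^2}=(1-O(\epsilon)-o(1))\,\frac{L^3}{3\pi b^2}.
$$

Letting $\epsilon\to0$ completes the proof. ∎
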